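# Nearly tight deterministic matrix-vector complexity of convex quadratic minimization with a self-concordant barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex quadratic function is to be minimized over a known compact convex set that has a self-concordant barrier with parameter $\vartheta$. The function varies by at most one on the set, and its Hessian is available only through matrix-vector products. We prove that, when the dimension is unrestricted, deterministic methods need $\Omega(\min\{\sqrt{\vartheta/(\epsilon\ln 2\vartheta)},\,1/\epsilon\})$ products in the worst case to reach accuracy $\epsilon$. Classical methods need $O(\min\{\sqrt{\vartheta/\epsilon},\,1/\epsilon\})$. The lower bound applies in particular to deterministic matrix-free implementations of the interior-point trust-region algorithm of Lu and Yuan.

**Key words.** interior-point algorithm, self-concordant barrier, matrix-vector product, lower complexity bound.

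## 1 Introduction

Since the work of Nesterov and Nemirovskii [12], the difficulty of a convex set for interior-point algorithms has been measured by the parameter $\vartheta$ of a self-concordant barrier. Lu and Yuan [9] showed that a convex quadratic function can be minimized over such a set to accuracy $\epsilon$ by solving $O(\vartheta\ln(\vartheta/\epsilon))$ trust-region subproblems, whatever the dimension. Their analysis assumes exact solutions, and they suggest iterative solvers for large problems. An iterative solver reaches the Hessian $Q$ through products $Qv$. This raises the question of how many products are needed in terms of the same two quantities, $\vartheta$ and $\epsilon$.

For the Euclidean ball, where $\vartheta=1$, the answer is of order $1/\sqrt\epsilon$ by Nemirovsky [10]. Randomized lower bounds in Euclidean geometry were given by Simchowitz [13] and by Dereziński, Epperly and Meyer [3]. Recently, Loginov et al. [8] treated quadratic functions with bounded Euclidean Hessian on $\ell_p$ balls with $p<2$, and Kornowski and Shamir [7] proved matrix-vector lower bounds for bilinear games. None of these bounds grows polynomially with $\vartheta$. Guzmán and Nemirovski [5] showed that the $1/\epsilon$ rate of the Frank–Wolfe method [4] is nearly optimal on high-dimensional boxes, and d'Aspremont, Guzmán and Jaggi [1] studied affine-invariant accelerated rates. The hard functions of [5], however, are smoothed maxima of affine functions and are not quadratic.

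We show that for deterministic methods, in unrestricted dimension, the answer is $\min\{\sqrt{\vartheta/\epsilon},1/\epsilon\}$ up to a factor $O(\sqrt{\ln 2\vartheta})$. Here the objective is scaled to vary by at most one on the feasible set. The upper bound is an application of known methods [2, 4]. Our contribution is the lower bound, and we know of no earlier one for quadratic objectives that forces a power of $\vartheta$ to multiply $1/\sqrt\epsilon$.

The familiar sets with a large barrier parameter cannot give this bound when $\epsilon$ is small. A box or simplex of dimension $n$ has $\vartheta\ge n$, while $n$ products reveal $Q$. We therefore construct a new set, whose coordinates are indexed by the nodes of a tree. Its dimension is exponentially large, but its barrier parameter does not depend on the degree of the tree.

## 2 Self-concordant barriers and two ways to build them

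This section collects the facts about barriers that are used in section 3. Throughout, $E$ is a finite-dimensional Euclidean space, and $K\subset E$ is a compact convex set with nonempty interior $K^\circ$.

**Definition 2.1.** *A convex $C^3$ function $F$ on an open convex set is self-concordant if it tends to infinity at every boundary point and*

$$|F'''(x)[h,h,h]|\le 2F''(x)[h,h]^{3/2}\tag{2.1}$$

*for all $x$ and $h$. It is a barrier for $K$ with parameter at most $\vartheta$, where $\vartheta\ge1$, if in addition its domain is $K^\circ$ and*

$$F'(x)[h]^2\le\vartheta\,F''(x)[h,h].\tag{2.2}$$

Inequality (2.1) is preserved by sums and affine substitutions. The function $-\ln(1-\|x\|^2)$ on the unit ball satisfies (2.1) and (2.2) with $\vartheta=1$. The function $-\ln(t^2-\|y\|^2)$ on the cone $\|y\|<t$ is convex and satisfies them with $\vartheta=2$. These facts and the next lemma are in Chapter 5 of [11]. Lemma 2.2 is contained in Proposition 5.1.4 of [12].

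**Lemma 2.1.** *Let $F$ be a barrier for $K$ with parameter at most $\vartheta$, and let $x\in K^\circ$. Then $F''(x)$ is positive definite, and $x\pm h\in K$ whenever $F''(x)[h,h]\le1$. Moreover, $\langle F'(x),y-x\rangle\le\vartheta$ for all $y\in K$.*

**Lemma 2.2.** *Let $F$ be a barrier for $K$ with parameter at most $\vartheta$. Then $400\,(F(x/t)-2\vartheta\ln t)$ is self-concordant on $\{(t,x):t>0,\ x/t\in K^\circ\}$.*

The last lemma turns a bound on the values of a self-concordant function into a bound on a barrier parameter. It is a form of a result in Section 5.1 of [11], and we include its short proof.

**Lemma 2.3.** *Let $\Phi\ge0$ be self-concordant, let $M\ge1$, and suppose that $\{\Phi<M\}$ is nonempty and bounded. Then $-4M\ln(M-\Phi)$ is a barrier for the closure of this set, with parameter at most $4M$.*

**Proof.** Put $s=M-\Phi\in(0,M]$ and $f=-M\ln s$, and let primes denote derivatives in a fixed direction. Define $a,b\ge0$ by $a^2=M\Phi''/s$ and $b^2=M\Phi'^2/s^2$. Then $f'^2=Mb^2$, $f''=a^2+b^2$ and

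$$|f'''|=\left|\frac{M\Phi'''}{s}+\frac{3M\Phi''\Phi'}{s^2}+\frac{2M\Phi'^3}{s^3}\right|\le2a^3+3a^2b+2b^3\le4(a^2+b^2)^{3/2}.$$

Hence $4f$ satisfies (2.1), and it satisfies (2.2) with $\vartheta=4M$. Every boundary point of $\{\Phi<M\}$ lies in the domain of $\Phi$ and has $\Phi=M$, so $f$ tends to infinity there. □

## 3 The number of matrix-vector products

We now fix the model of computation, state the result and prove its two parts. The problem is

$$\min_{x\in K}\ q(x)=\tfrac12\langle x,Qx\rangle+\langle c,x\rangle,\tag{3.1}$$

where $Q$ is symmetric and positive semi-definite. Let $x^*$ be a minimizer, and let $\mathcal Q(K)$ be the class of such functions with

$$\max_Kq-\min_Kq\le1.\tag{3.2}$$

This normalization, like $\vartheta$, does not depend on the choice of coordinates.

A *$T$-product method* is a deterministic procedure that is given $c$ and complete descriptions of $K$ and its barrier $F$. It chooses vectors $v_1,\dots,v_T\in E$ one at a time, receives $Qv_j$ after choosing $v_j$, and finally returns a point $\hat x\in K$. All other computation is free. One product gives both $q(v)$ and $q'(v)$, so first-order methods are included.

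The following method is the accelerated scheme of Auslender and Teboulle [2], with a dilated barrier as the distance-generating function. Let $x_F$ be the minimizer of $F$, and for $x,s\in K$ define

$$G(x)=F\Big(\frac{x+x_F}{2}\Big),\qquad D(x,s)=G(x)-G(s)-\langle G'(s),x-s\rangle .$$

**Algorithm 3.1.** *(An Accelerated Method with a Barrier Distance)*

*Step 0* **Start.** Set $x_0=s_0=x_F$ and $i=0$.

*Step 1* **Product.** Set $\tau_i=2/(i+2)$ and $y_i=(1-\tau_i)x_i+\tau_is_i$. Compute $q'(y_i)=Qy_i+c$.

*Step 2* **Subproblem.** Let $s_{i+1}$ minimize $\langle q'(y_i),s\rangle+8\tau_iD(s,s_i)$ over $s\in K$.

*Step 3* **Averaging.** Set $x_{i+1}=(1-\tau_i)x_i+\tau_is_{i+1}$. If $i+1=T$, return $x_T$. Otherwise repeat from Step 1 with $i+1$ in place of $i$.

**Theorem 3.1.** *There is an absolute constant $\gamma>0$ such that the following statements hold for all $\vartheta\ge1$ and all integers $T\ge1$.*

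*a) If $K$ has a barrier with parameter at most $\vartheta$, then some $T$-product method satisfies, for all $q\in\mathcal Q(K)$,*

$$q(\hat x)-q(x^*)\le\min\Big\{\frac{16}{T},\ \frac{23\,\vartheta}{T^2}\Big\}.\tag{3.3}$$

*b) There is a set $K$, of dimension at most $\exp(O(T\ln2T))$ and with a barrier of parameter at most $\vartheta$, such that for every (deterministic) $T$-product method some $q\in\mathcal Q(K)$ gives*

$$q(\hat x)-q(x^*)\ge\gamma\min\Big\{\frac1T,\ \frac{\vartheta}{T^2\ln2\vartheta}\Big\}.\tag{3.4}$$

Part a) rests on the following consequences of (3.2).

**Lemma 3.1.** *Let $q\in\mathcal Q(K)$. Then $Q\preceq2F''(u)$ for all $u\in K^\circ$, and for all $x,s\in K$,*

$$\tfrac12\langle x-s,Q(x-s)\rangle\le\min\{4,\ 8D(x,s)\},\qquad D(x,x_F)\le\vartheta\ln2.\tag{3.5}$$

**Proof.** If $u\pm h\in K$, then $\langle h,Qh\rangle=q(u+h)+q(u-h)-2q(u)\le2$. Taking $h=(x-s)/2$ gives the bound $4$. By Lemma 2.1 we also get $Q\preceq2F''(u)$. Hence $Q\preceq8G''$ on $K$, which gives the bound $8D(x,s)$.

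By Lemma 2.1, the derivative of $t\mapsto F(x_F+t(x-x_F))$ is at most $\vartheta/(1-t)$. Since $G'(x_F)=0$, integration over $[0,\frac12]$ gives the last inequality. □

**Proof of Theorem 3.1 part a).** In Algorithm 3.1, let $\ell_i\le q$ be the linearization of $q$ at $y_i$. Since $x_{i+1}-y_i=\tau_i(s_{i+1}-s_i)$, inequality (3.5) and the optimality condition of Step 2 give

$$\begin{aligned}q(x_{i+1})&\le(1-\tau_i)\ell_i(x_i)+\tau_i\big[\ell_i(s_{i+1})+8\tau_iD(s_{i+1},s_i)\big]\\&\le(1-\tau_i)q(x_i)+\tau_iq(x^*)+8\tau_i^2\big[D(x^*,s_i)-D(x^*,s_{i+1})\big].\end{aligned}$$

Subtract $q(x^*)$, divide by $\tau_i^2$ and sum. Using $\tau_0=1$ and $(1-\tau_i)/\tau_i^2\le1/\tau_{i-1}^2$, we obtain

$$q(x_T)-q(x^*)\le8\tau_{T-1}^2\,\vartheta\ln2\le23\vartheta/T^2 .$$

For the other bound, use the Frank–Wolfe method. It sets $x_{i+1}=(1-\tau_i)x_i+\tau_is_{i+1}$, where $s_{i+1}$ minimizes $\langle q'(x_i),s\rangle$ over $K$. By (3.5), the errors $\delta_i=q(x_i)-q(x^*)$ satisfy $\delta_{i+1}\le(1-\tau_i)\delta_i+4\tau_i^2$. Thus $(i+1)(i+2)\delta_{i+1}\le i(i+1)\delta_i+16$, and $\delta_T\le16/T$. We run whichever method has the smaller bound. □

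For part b) we use a chain objective, as in Section 2.1 of [11], and the orthogonality argument of Nemirovsky [10]. Given $u_1,\dots,u_m\in E$ and $\beta>0$, put

$$R(x)=(1-\langle u_1,x\rangle)^2+\sum_{i=2}^m\langle u_i-u_{i-1},x\rangle^2,\qquad q=\beta(R-1).\tag{3.6}$$

**Lemma 3.2.** *Fix $m\ge T+2$ and $\beta>0$. Consider any rule that, for $i=1,\dots,m$ in turn, is shown vectors $v_1,\dots,v_{i-1}$ and selects a vector $u_i$ orthogonal to them. For every $T$-product method there is an outcome $u_1,\dots,u_m$ of the rule such that the method, applied to (3.6), returns a point with $R(\hat x)\ge1/m$.*

**Proof.** With $u_0=0$ and $d_i=u_i-u_{i-1}$, we have $c=-2\beta u_1$ and $Qv=2\beta\sum_{i=1}^m\langle d_i,v\rangle d_i$.

Select $u_1$ and give $c$ to the method. When it submits $v_j$, select $u_{j+1}$ and reply with $2\beta\sum_{i\le j+1}\langle d_i,v_j\rangle d_i$. When it returns $\hat x$, set $v_{T+1}=\hat x$ and $v_j=0$ for $j>T+1$, and select the remaining $u_i$.

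Since $d_i\perp v_j$ for $i\ge j+2$, every reply equals $Qv_j$. Also $\langle u_m,\hat x\rangle=0$. So $R(\hat x)$ is the sum of the squared increments of a sequence that goes from $1$ to $0$ in $m$ steps, and this sum is at least $1/m$. □

On a ball of radius $\sqrt m$, with orthonormal $u_i$, the function $R$ takes values of order $m$. This forces $\beta=O(1/m)$ and gives the Euclidean bound $1/m^2$. We will construct a set on which $R=O(m/k)$, which still leaves room to select the $u_i$, and which has a barrier with parameter $O(k\ln2k)$.

The building block is a cone with arbitrarily many sharp edges. At any point only a bounded number of its constraints matter, so the constant below does not depend on how many there are.

**Lemma 3.3.** *There is an absolute constant $C_0\ge1$ with the following property. Let $p_j$, $j\in J$, be finitely many unit vectors in a Euclidean space $Y$, and let $e_j$ be the coordinate vectors of $\mathbb R^J$. On the open cone of all $(t,y,\zeta)\in\mathbb R\times Y\times\mathbb R^J$ with*

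$$\big(\|y\|^2+\|\zeta\|^2\big)^{1/2}<2t,\qquad\|y-tp_j\|<8(t-\zeta_j)\quad(j\in J),\tag{3.7}$$

*there is a self-concordant function $\phi\ge0$ such that*

$$\phi(1,0,0)=0,\qquad\phi(1+L,Lp_j,Le_j)\le C_0L\quad(j\in J,\ L\ge1).\tag{3.8}$$

**Proof.** Let $S$ be the set of points $w=(y,\zeta)$ that satisfy (3.7) with $t=1$. It is open, bounded and convex, and it contains $0$. On $S$ define

$$g_0=-\ln\big(1-\|w\|^2/4\big),\qquad\sigma_j=64(1-\zeta_j)^2-\|y-p_j\|^2,\qquad g_j=-\ln\sigma_j .$$

The functions $g_0$ and $g_j$ are convex and satisfy (2.1) and (2.2) with $\vartheta=2$. Fix once and for all a smooth convex function $\psi$ on $\mathbb R$ with $\psi=0$ on $(-\infty,0]$ and $\psi'=1$ on $[1,\infty)$. It is nondecreasing, and $0\le\psi(s)\le\max\{s,0\}$. Put

$$H=g_0+\sum_{j\in J}\psi(g_j).$$

Every term is convex and nonnegative, and $H$ tends to infinity at the boundary of $S$.

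Fix $w\in S$ and a direction $h$, and let $r=H''(w)[h,h]^{1/2}$. The second derivative of each term along $h$ is at most $r^2$. From the term $g_0$ we get $\|h\|^2\le2r^2$.

If $\zeta_j\le\frac12$, then $\sigma_j\ge16-9>1$, so $\psi(g_j)$ vanishes near $w$. In particular $H(0)=0$. Since $\|\zeta\|<2$, fewer than $16$ indices have $\zeta_j>\frac12$. For each of them there are three cases.

- If $g_j(w)<0$, then $\psi(g_j)$ again vanishes near $w$.
- If $g_j(w)>1$, then $\psi(g_j)-g_j$ is constant near $w$. The first and third derivatives of $\psi(g_j)$ along $h$ are therefore at most $\sqrt2\,r$ and $2r^3$ in absolute value.
- If $0\le g_j(w)\le1$, then $\sigma_j(w)\ge e^{-1}$. The quadratic polynomial $\sigma_j$ has gradient of norm at most $390$ on $S$ and Hessian of operator norm at most $128$. By the chain rule, the first and third derivatives of $\psi(g_j)$ along $h$ are $O(\|h\|)=O(r)$ and $O(\|h\|^3)=O(r^3)$, with absolute constants.

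The term $g_0$ obeys the bounds of the second case. Adding at most $16$ terms, we find an absolute constant $C_1\ge1$ such that

$$|H'(w)[h]|\le C_1r,\qquad|H'''(w)[h,h,h]|\le2C_1r^3 .$$

Thus $C_1^2H$ is a barrier for the closure of $S$, with parameter at most $C_1^4$. Define

$$\phi(t,w)=400\big[C_1^2H(w/t)+2C_1^4(t-1-\ln t)\big].$$

This differs by an affine term from the function of Lemma 2.2, so it is self-concordant. It is nonnegative and vanishes at $(1,0,0)$.

Finally, let $t=1+L$ and $w=(Lp_j,Le_j)$. Then $w/t\in S$. At $w/t$ we have $g_0\le\ln2$ and $\sigma_j=63/(1+L)^2$, and the terms with other indices vanish. Hence $H(w/t)\le\ln2+2\ln(1+L)\le3L$. Since $t-1-\ln t\le L$, (3.8) holds with $C_0=2000C_1^4$. □

We can now define the set. Let $k\ge1$ be a power of two, let $B\ge1$ be an integer, and put $m=kB$. Take the rooted tree of depth $m$ in which every node other than a leaf has $8m^4$ children. A *branch* is a path $\omega=(\omega_0,\dots,\omega_m)$ from the root to a leaf.

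A point of $E$ is a pair $x=(\xi,z)$. There is a coordinate $\xi_\nu$ for every non-root node $\nu$, and a coordinate $z_\nu$ for every non-root node whose depth is divisible by $B$. At the root we set $\xi_\nu=z_\nu=1$ as constants. The objective will depend only on $\xi$, and $z$ will serve to control $\xi$.

A *window* is a pair $W=(\nu,L)$, where $L\in\{1,2,4,\dots,k\}$ and the depth of $\nu$ is a multiple of $LB$ smaller than $m$. Let $N_W$ be the set of descendants of $\nu$ lying $1,\dots,LB$ levels below it, and let $J_W$ be the set of those exactly $LB$ levels below it. For $\mu\in J_W$, let $p_\mu\in\mathbb R^{N_W}$ be $(LB)^{-1/2}$ times the indicator of the path from $\nu$ to $\mu$, with $\nu$ excluded. Let $\phi_W$ be the function of Lemma 3.3 for these unit vectors. Define

$$\Phi(x)=\sum_{W=(\nu,L)}\phi_W\Big(1+Lz_\nu,\ \sqrt{L/B}\;\xi|_{N_W},\ L\,z|_{J_W}\Big)\tag{3.9}$$

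on the open convex set where all terms are defined, and put

$$M=2C_0k\log_2(2k),\qquad K_{k,B}=\operatorname{cl}\{x:\Phi(x)<M\}.\tag{3.10}$$

For a branch $\omega$, let $x^\omega$ be the point whose coordinates are $1$ at the nodes of $\omega$ and $0$ elsewhere.

**Lemma 3.4.** *The set $K_{k,B}$ is compact and contains every $x^\omega$ in its interior. It has a barrier with parameter at most $C_2k\ln2k$, where $C_2=8C_0/\ln2$. Its points satisfy*

$$\|\xi\|\le4\sqrt m,\qquad|z_\mu|\le4\quad\text{for every leaf }\mu.\tag{3.11}$$

**Proof.** Evaluate (3.9) at $x^\omega$. If $\nu$ is not on $\omega$, the argument of $\phi_W$ is $(1,0,0)$ and the term is zero. If $\nu$ is on $\omega$, the argument is $(1+L,Lp_\mu,Le_\mu)$, where $\mu$ is the node of $\omega$ in $J_W$. For each of the $\log_2(2k)$ values of $L$ there are $k/L$ windows of this second kind. By (3.8), $\Phi(x^\omega)\le M/2$.

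The function $\Phi$ is convex and satisfies (2.1). Its terms are nonnegative, and at each boundary point of its domain one of them tends to infinity. So $\Phi$ is self-concordant.

The first inequality of (3.7), for the window at the root with $L=k$, gives (3.11) because $2(1+k)\le4k$. For windows with $L=1$ it gives $|z_\mu|<2(1+z_\nu)$, so all coordinates of $z$ are bounded, by induction on the depth. Lemma 2.3 now provides a barrier with parameter at most $4M=C_2k\ln2k$. □

The next lemma is the reason for using windows of all lengths. It shows that $\xi$ is close, along any branch, to a step function with small quadratic variation. Bounding quadratic variation along the branches of a tree is reminiscent of the James tree space [6], although we use no result about that space.

**Lemma 3.5.** *For every $x\in K_{k,B}$ and every branch $\omega$,*

$$\Big(\sum_{i=1}^m(\xi_{\omega_i}-\xi_{\omega_{i-1}})^2\Big)^{1/2}\le381\sqrt B.\tag{3.12}$$

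**Proof.** By continuity we may assume that $\Phi(x)<M$. Write $\xi_i$ and $z_i$ for the coordinates at $\omega_i$. A window $(\omega_a,L)$ corresponds to the interval of integers $I=(a,b]$ with $b=a+LB$. Put $L_I=L$ and $\Delta_I=z_a-z_b$. With $\mu=\omega_b$, the second inequality of (3.7) reads

$$\big\|\sqrt{L/B}\;\xi|_{N_W}-(1+Lz_a)p_\mu\big\|<8(1+L\Delta_I).$$

In particular $1+L\Delta_I>0$. Add $(1+L\Delta_I)p_\mu$ inside the norm, use the triangle inequality, and keep only the coordinates on $\omega$. This gives

$$\Delta_I>-\frac1{L_I},\qquad\sum_{i\in I}(\xi_i-z_b)^2\le\frac{81B}{L_I}(1+L_I\Delta_I)^2.\tag{3.13}$$

If $L_I\ge2$ and $I',I''$ are the two halves of $I$, in either order, then

$$\Delta_{I'}=\Delta_I-\Delta_{I''}<\Delta_I+2/L_I.\tag{3.14}$$

The whole interval $I_0=(0,m]$ has $\Delta_{I_0}\le5$ by (3.11). Repeated use of (3.14) therefore shows that $\Delta_I<7$ for every $I$.

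Call $I$ *flat* if $\Delta_I\le8/L_I$. Every interval with $L_I=1$ is flat. So if we start from any $I$ and keep halving the pieces that are not flat, we end with a partition $\mathcal P(I)$ into flat intervals. Let $\rho(I)=\sum_{A\in\mathcal P(I)}1/L_A$. We claim that

$$\rho(I)\le\Delta_I-4/L_I\qquad\text{whenever }I\text{ is not flat}.\tag{3.15}$$

We use induction on $L=L_I$.

- If both halves are flat, then $\rho(I)=4/L<\Delta_I-4/L$.
- If neither half is flat, then $\rho(I)\le\Delta_{I'}+\Delta_{I''}-16/L=\Delta_I-16/L$.
- If only $I''$ is flat, then $\rho(I)\le\Delta_{I'}-8/L+2/L\le\Delta_I-4/L$ by (3.14).

This proves (3.15). It follows that $\rho(I_0)\le5$, whether or not $I_0$ is flat.

Define $\bar\xi_0=1$, and $\bar\xi_i=z_b$ for $i\in(a,b]\in\mathcal P(I_0)$. This sequence changes only on entering an interval $I$ of the partition, and then by $|\Delta_I|\le8/L_I$. Together with (3.13), this gives

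$$\sum_{i=1}^m(\bar\xi_i-\bar\xi_{i-1})^2\le64\rho(I_0),\qquad\sum_{i=0}^m(\xi_i-\bar\xi_i)^2\le81^2B\rho(I_0).$$

By the triangle inequality, the left side of (3.12) is at most $8\sqrt5+2\cdot81\sqrt{5B}\le381\sqrt B$. □

**Lemma 3.6.** *Let $K=K_{k,B}$ with $m=kB\ge T+2$. For every $T$-product method there is $q\in\mathcal Q(K)$ such that*

$$q(\hat x)-q(x^*)\ge\frac{k}{2\cdot400^2\,m^2}.\tag{3.16}$$

**Proof.** We apply Lemma 3.2 with $\beta=1/(400^2B)$ and a rule that builds a branch $\omega$ one node at a time. Let $\mathbf e_\nu$ be the coordinate vector of $\xi_\nu$. At stage $i$, let $P_i$ be the orthogonal projector, in the $\xi$-space, onto the span of the $\xi$-parts of $v_1,\dots,v_{i-1}$. We have $\sum_\nu\|P_i\mathbf e_\nu\|^2=\operatorname{rank}P_i\le m$. So among the $8m^4$ children of $\omega_{i-1}$ we can choose a node $\omega_i$ with

$$\|P_i\mathbf e_{\omega_i}\|^2\le\frac1{8m^3}.$$

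Select $u_i=(\mathbf e_{\omega_i}-P_i\mathbf e_{\omega_i},\,0)$. This vector is orthogonal to $v_1,\dots,v_{i-1}$.

For every outcome of the rule and every $x\in E$, we have $\sum_{i=1}^m(\langle u_i,x\rangle-\xi_{\omega_i})^2\le\|\xi\|^2/(8m^2)$. Consequently,

$$\sqrt{R(x)}\le\Big(\sum_{i=1}^m(\xi_{\omega_i}-\xi_{\omega_{i-1}})^2\Big)^{1/2}+\frac{\|\xi\|}{\sqrt2\,m}.\tag{3.17}$$

For $x\in K$, the right side is at most $381\sqrt B+3\le400\sqrt B$ by (3.11) and (3.12). Thus $0\le\beta R\le1$ on $K$, and $q\in\mathcal Q(K)$.

At $x^\omega\in K$, the first term on the right of (3.17) is zero and $\|\xi\|=\sqrt m$. Hence $R(x^\omega)\le1/(2m)$. For the outcome given by Lemma 3.2 we have $R(\hat x)\ge1/m$. Therefore $q(\hat x)-q(x^*)\ge\beta/(2m)$, which is (3.16). □

**Proof of Theorem 3.1 part b).** Put $\kappa=\min\{T,\ \vartheta/(C_2\ln2\vartheta)\}$. It is enough to bound the error below by an absolute constant times $\kappa/T^2$.

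Suppose first that $\kappa\ge1$. Let $k$ be the largest power of two not exceeding $\kappa$, and let $B=\lceil(T+2)/k\rceil$. Then $T+2\le m\le3T$. Since $k\le\vartheta$, we have $C_2k\ln2k\le\vartheta$. By Lemma 3.4, the set $K_{k,B}$ has a barrier with parameter at most $\vartheta$. Its dimension is at most $4(8m^4)^m$. By Lemma 3.6 and $k>\kappa/2$, the error is at least $\kappa/(36\cdot400^2\,T^2)$.

If $\kappa<1$, the classical example suffices. Let $m=T+2$, and let $K$ be the ball of radius $\sqrt m$ about the origin of $\mathbb R^{2m}$, which has a barrier with parameter $1$. In Lemma 3.2, take $\beta=1/(9m)$ and select each $u_i$ as a unit vector orthogonal to all earlier $u_j$ and $v_j$. Then $0\le R\le(1+2\sqrt m)^2\le9m$ on $K$, and $R$ vanishes at $u_1+\dots+u_m\in K$. The error is at least $1/(9m^2)\ge\kappa/(81T^2)$. □

We close with what the theorem means for the algorithm of Lu and Yuan [9]. For $0<\epsilon<1$, let $N(\vartheta,\epsilon)$ be the least $T\ge1$ such that, on every set with a barrier of parameter at most $\vartheta$, some $T$-product method attains accuracy $\epsilon$ on $\mathcal Q(K)$. Theorem 3.1 gives

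$$\min\Big\{\frac\gamma\epsilon,\ \sqrt{\frac{\gamma\vartheta}{\epsilon\ln2\vartheta}}\Big\}\le N(\vartheta,\epsilon)\le\Big\lceil\min\Big\{\frac{16}\epsilon,\ \sqrt{\frac{23\vartheta}{\epsilon}}\Big\}\Big\rceil.\tag{3.18}$$

The scaled trust-region subproblem of [9] has the matrix $\mathrm{Id}+\eta F''(x)^{-1/2}QF''(x)^{-1/2}$. By Lemma 3.1 its eigenvalues lie in $[1,1+2\eta]$, and $\eta$ is of order $\vartheta/\epsilon$ in the last outer iteration. The usual conjugate gradient estimate is then $O(\sqrt{\vartheta/\epsilon})$ products to halve the error in one linear system with this matrix. By part a), this many products suffice for the whole problem. By part b), when $\epsilon\le1/\vartheta$, no deterministic implementation that reaches $Q$ only through products can guarantee a total that is smaller by more than a factor $O(\sqrt{\ln2\vartheta})$. This holds for any choice of radii, preconditioners and stopping tests, and also if the barrier is replaced by another one.

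The lower bound persists for positive definite $Q$. One halves $\beta$ and adds to $Q$ a sufficiently small multiple of the identity, fixed in advance. We do not know whether the logarithm in (3.18) can be removed, and we make no claim about randomized methods or about sets of dimension polynomial in $T$.
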